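# A Short Proof of the Sharp Lower Bound for Federated Averaging (Local SGD)

Claude

*Autonomous unpublished manuscript*

## Abstract

Glasgow, Yuan and Ma determined the worst-case rate of Federated Averaging (FedAvg) on smooth convex homogeneous problems, and gave a companion lower bound for heterogeneous problems. Their argument rests on a delicate comparison of SGD with two Gaussian processes. We derive both lower bounds from two linear recursions in one real variable. The first tracks the *spread* of the local iterates, meaning their mean distance from the optimum. The second converts spread into bias. The main simplification is to use noise that acts about once per round, which reduces the spread estimate to the triangle inequality. The proof is self-contained and uses the same objective for noise and for heterogeneity. It also strengthens the heterogeneous bound, which now has the order of the known upper bounds under uniformly bounded heterogeneity.

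## 1 Introduction

In Federated Learning, $M$ clients cooperate to minimize
$$F(\mathbf x):=\frac1M\sum_{m=1}^M F_m(\mathbf x),\qquad F_m(\mathbf x):=\mathbb E_{\xi\sim\mathcal D_m}f(\mathbf x;\xi),$$
where only client $m$ can sample from $\mathcal D_m$. The problem is *homogeneous* if the $\mathcal D_m$ coincide, and *heterogeneous* otherwise. The standard method is FedAvg, or Local SGD (McMahan et al., 2017; Stich, 2019).

> **Algorithm 1: FedAvg**, with initialization $\mathbf x^{(0,0)}$ and step size $\eta$.
>
> In each round $r=0,\dots,R-1$:
>
> 1. Every client $m$ sets $\mathbf x_m^{(r,0)}=\mathbf x^{(r,0)}$.
> 2. For $k=0,\dots,K-1$, it draws an independent $\xi_m^{(r,k)}\sim\mathcal D_m$ and sets $\mathbf x_m^{(r,k+1)}=\mathbf x_m^{(r,k)}-\eta\nabla f(\mathbf x_m^{(r,k)};\xi_m^{(r,k)})$.
> 3. The server sets $\mathbf x^{(r+1,0)}=\frac1M\sum_m\mathbf x_m^{(r,K)}$.

Let $H$ be the smoothness, $\sigma^2$ the gradient variance, $D$ a bound on the initial distance to the optimum, and $\zeta_*$ the heterogeneity at the optimum. The main theorem of Glasgow, Yuan and Ma (2022) gives, for $K\ge2$, a convex instance on which the final iterate has expected error
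$$\Omega\left(\frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\min\left\{\frac{\sigma D}{\sqrt{KR}},\frac{H^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}\right\}+\min\left\{\frac{\zeta_*^2}{H},\frac{H^{1/3}\zeta_*^{2/3}D^{4/3}}{R^{2/3}}\right\}\right)\tag{1}$$
for every step size. The instance is homogeneous when $\zeta_*=0$.

The third term is the hard one. It comes from *iterate bias*: on an asymmetric objective, the mean of SGD moves away from the optimum. The original proof estimates this bias through stochastic domination by two Gaussian chains, followed by bounds on truncated Gaussian integrals. That estimate holds only near the optimum, so further arguments handle random and distant starting points, and most steps split according to the size of $\eta HK$. The fourth term needs a separate instance, and the second is quoted from the literature. This leads us to ask:

*How much must one know about the distribution of the iterates to prove the sharp bound?*

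We show that their mean and their first absolute moment suffice for both bias terms. With suitable noise, each obeys a linear inequality that is valid from any starting point. The two bias terms then appear as two values of a single function,
$$\mathcal B(\tau):=\min\left\{\frac{\tau D}{\sqrt R},\ \frac{H^{1/3}\tau^{2/3}D^{4/3}}{R^{2/3}}\right\}.$$

**Table 1: The bias terms in the rate of FedAvg.** All rows omit $\frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}$ and the cap $HD^2$. The parameter $\zeta$ bounds heterogeneity at every point (Assumption 2).

| | Noise | Heterogeneity |
|---|---|---|
| Upper bounds (see Section 3.1) | $\mathcal B(\sigma/\sqrt K)$ | $\mathcal B(\zeta)$ |
| Lower bound, Glasgow et al. (2022) | $\mathcal B(\sigma/\sqrt K)$ | $\min\{\zeta_*^2/H,\ (H\zeta_*^2D^4/R^2)^{1/3}\}$ |
| Lower bound, Patel et al. (2026) | $\mathcal B(\sigma/\sqrt K)$ | $\min\{\zeta^2/H,\ (H\zeta^2D^4/R^2)^{1/3}\}$ |
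| **Lower bound, Theorem 1** | $\mathcal B(\sigma/\sqrt K)$ | $\mathcal B(\zeta)$ |

### 1.1 Related Work

**Lower Bounds for FedAvg.** The layout of our instance is due to Woodworth et al. (2020a), and Glasgow et al. (2022) use it too. A flat quadratic excludes small step sizes, a steep quadratic excludes large ones, and an asymmetric coordinate creates bias. We also follow these papers in deducing the error from the bias. Clients with opposite linear terms appear in Karimireddy et al. (2020) and Woodworth et al. (2020b).

Patel et al. (2024) add a term $HD^2/R$ when heterogeneity is bounded only at the optimum, and invoke (1) for the remaining terms. Patel et al. (2026) obtain the fourth term of (1) under uniform heterogeneity. We know of no earlier proof of the sharp noise term other than the original one.

**Lower Bounds for Shuffling.** Rajput et al. (2020) analyze SGD without replacement on an asymmetric piecewise quadratic. They obtain a drift from the expected absolute value of partial sums of the noise. Yun et al. (2022) extend this to local methods, and Cha et al. (2023) sharpen it. The principle that absolute displacement drives bias is therefore not new. Our contribution is a closed one-step recursion for that displacement, which needs no estimate on partial sums.

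**Sparse Noise.** Oracles built on a rare, large event are a familiar device in complexity lower bounds, where they hide new coordinates from the algorithm (Arjevani et al., 2023; Woodworth et al., 2021). We use the device to make an absolute moment easy to bound.

### 1.2 Organization and Notation

Section 2 gives the assumptions and the idea of the proof. Section 3 states the theorem and its two lemmas. Appendix A contains the complete proofs. Vectors are bold, $\mathbf x^\star$ minimizes $F$, and $O,\Omega$ hide only absolute constants.

## 2 Setup and Technical Overview: Bias From Spread

**Assumption 1.** For every $\xi$, the function $f(\cdot;\xi)$ is twice differentiable and convex, with $H$-Lipschitz gradient. For every $m$ and $\mathbf x$,
$$\mathbb E_{\xi\sim\mathcal D_m}\|\nabla f(\mathbf x;\xi)-\nabla F_m(\mathbf x)\|^2\le\sigma^2.$$

**Assumption 2** (Uniform heterogeneity). For every $m$ and $\mathbf x$, we have $\|\nabla F_m(\mathbf x)-\nabla F(\mathbf x)\|\le\zeta$.

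Assumption 1 is that of Glasgow et al. (2022). Assumption 2 implies their condition $\frac1M\sum_m\|\nabla F_m(\mathbf x^\star)\|^2\le\zeta_*^2$ with $\zeta_*=\zeta$, so a lower bound under Assumption 2 is the stronger statement.

### 2.1 Spread Creates Bias

Consider the piecewise quadratic whose derivative is $\lambda(2u-|u|)$. An SGD step $u\mapsto u'$ with centered noise satisfies
$$\mathbb Eu'=(1-2\eta\lambda)\,\mathbb Eu+\eta\lambda\,\mathbb E|u|.$$
Server averaging preserves the mean. A lower bound on the spread $\mathbb E|u|$ therefore controls the bias over the whole run.

### 2.2 Sparse Noise Creates Spread

Let $\xi$ equal $Ks$ or $-Ks$ with probability $\frac1{2K}$ each, and $0$ otherwise. Its variance is $Ks^2$, so we can afford $s$ of order $\sigma/\sqrt K$. For every real $z$ and all $\eta,s\ge0$, the triangle inequality gives
$$\mathbb E|z+\eta\xi|=\Big(1-\frac1K\Big)|z|+\frac{|z+\eta Ks|+|z-\eta Ks|}{2K}\ \ge\ \Big(1-\frac1K\Big)|z|+\eta s.\tag{2}$$
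Thus the noise adds $\eta s$ to the spread at each step, wherever the iterate is. The factors $1-\frac1K$ cost only a constant over a round. The accumulated amount $\eta Ks$ has order $\eta\sigma\sqrt K$, which is the scale the sharp bound requires.

Two clients with opposite linear terms of order $s$ also separate by order $\eta s$ per step. This is why one argument covers both noise and heterogeneity.

## 3 Lower Bound Results

**Theorem 1** (Lower bound for homogeneous and heterogeneous FedAvg). *Let $K\ge2$ and $R,M\ge1$ be integers. Let $H,D>0$ and $\sigma,\zeta\ge0$, with $\zeta=0$ if $M=1$. There are an objective $f$ on $\mathbb R^3$ and distributions $\{\mathcal D_m\}$ satisfying Assumptions 1 and 2, and an initialization with $\|\mathbf x^{(0,0)}-\mathbf x^\star\|<D$, such that for every step size $\eta\ge0$,*
$$\mathbb E F(\mathbf x^{(R,0)})-F(\mathbf x^\star)\ \ge\ c\,\min\left\{HD^2,\ \frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\mathcal B\Big(\frac{\sigma}{\sqrt K}\Big)+\mathcal B(\zeta)\right\}.$$
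*Here $c>0$ is an absolute constant. If $\zeta=0$, all the $\mathcal D_m$ are equal.*

### 3.1 Interpretation of Theorem 1

**It contains (1).** Take $\zeta=\zeta_*$. The third term of (1) is exactly $\mathcal B(\sigma/\sqrt K)$. The fourth is at most $\mathcal B(\zeta)$, because $\zeta D/\sqrt R$ is a weighted geometric mean of the two entries in its minimum:
$$\frac{\zeta D}{\sqrt R}=\Big(\frac{\zeta^2}{H}\Big)^{1/4}\Big(\frac{H^{1/3}\zeta^{2/3}D^{4/3}}{R^{2/3}}\Big)^{3/4}.$$

**The two provisos are necessary.** The original statement leaves both implicit.

- As $\eta\to0$, the error on any instance tends to $F(\mathbf x^{(0,0)})-F(\mathbf x^\star)\le HD^2/2$. A bound valid for all step sizes must therefore be capped at order $HD^2$.
- If $M=1$ and $\sigma=0$, FedAvg is gradient descent, with error $O(HD^2/(KR))$ at $\eta=1/H$. A heterogeneity term therefore requires $M\ge2$.

**The rate is sharp.** Under Assumptions 1 and 2, FedAvg with a tuned step size has the two guarantees
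$$O\left(\frac{HD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\frac{H^{1/3}\tau^{2/3}D^{4/3}}{R^{2/3}}\right)\quad\text{and}\quad O\left(\frac{HD^2}{KR}+\frac{\tau D}{\sqrt R}\right),$$
where $\tau=\max\{\sigma/\sqrt K,\zeta\}$. These are due to Woodworth et al. (2020b, Theorem 3) and Patel et al. (2026, Table 1), respectively. Their minimum, capped at $HD^2$, has the order of Theorem 1. As in the comparison made by Glasgow et al. (2022), the upper bounds may output an average of iterates, while the lower bound concerns the final iterate. Our proof does not use these upper bounds.

### 3.2 Constructing the Lower Bound From Spread

Assumption 1 asks for two derivatives, so we round off the corner of $|u|$. For $\lambda,\delta>0$, define $g:\mathbb R\to\mathbb R$ by
$$g(0)=0,\qquad g'(u)=\lambda\big(2u-\phi(u)\big),\qquad \phi(u):=\sqrt{u^2+\delta^2}-\delta.$$
Since $\phi(0)=0$ and $|\phi'|\le1$, we have
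$$g'(0)=0,\qquad \lambda\le g''\le3\lambda,\qquad g(u)\ge\tfrac\lambda2u^2.\tag{3}$$

We run FedAvg on the scalar objective $g(u)-\xi u$, starting from $u^{(0,0)}=0$. The data follow one of two models, each with a parameter $s\ge0$.

- **Sparse noise.** Every client draws $\xi$ from the distribution of Section 2.2.
- **Opposite tilts** (for $M\ge2$). Here $\xi$ is deterministic. It equals $\frac32s$ on $\lfloor M/2\rfloor$ clients, $-\frac32s$ on another $\lfloor M/2\rfloor$ clients, and $0$ on the remaining client if $M$ is odd.

In both models, the average of $\xi$ over the clients has mean zero. The next two lemmas hold for either model. They assume $K\ge2$ and $0\le3\eta\lambda\le1$, and use the notation
$$\gamma:=\frac{\eta s}{2+3\eta\lambda K}.$$

**Lemma 2** (Spread). *For every round $r$ and every $0\le k\le K$,*
$$\frac1M\sum_{m=1}^M\mathbb E\big|u_m^{(r,k)}\big|\ \ge\ \gamma k.$$

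**Lemma 3** (Bias). *The final iterate satisfies*
$$\mathbb Eu^{(R,0)}\ \ge\ \frac12\Big(1-(1-2\eta\lambda)^{KR}\Big)\Big(\frac{\gamma K}{4}-\delta\Big).$$

Theorem 1 follows by adding two quadratic coordinates that confine $\eta$ to an interval. Since $\gamma$ is nondecreasing in $\eta$, we only need to estimate it at the left endpoint.

## 4 Conclusion

The sharp lower bound for FedAvg follows from one recursion for the spread and one for the mean. In this argument, noise of size $\sigma$ acts like heterogeneity of size $\sigma/\sqrt K$. The simplification comes from adapting the noise to $K$, as the theorem permits. We do not reprove the separate results of Glasgow et al. (2022) on iterate bias under Gaussian noise or on third-order smoothness.

## Appendix A: Proofs of the Lower Bound Results

All random variables below take finitely many values, so all expectations exist.

### A.1 Proof of Lemma 2: Lower Bound on the Spread

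A local step is $u\mapsto G(u)+\eta\xi$, where $G(u):=u-\eta g'(u)$. By (3),
$$G(0)=0,\qquad G'\ge1-3\eta\lambda\ge0.$$
Fix a round $r$ and put $q:=(1-\frac1K)(1-3\eta\lambda)\in[0,1]$. In each model we find numbers $a_k$ such that
$$0\le a_k\le\frac1M\sum_m\mathbb E\big|u_m^{(r,k)}\big|\qquad\text{and}\qquad a_{k+1}\ge q\,a_k+\eta s.\tag{4}$$

*Sparse noise.* Let $a_k:=\frac1M\sum_m\mathbb E|u_m^{(r,k)}|$. Condition on a client's current iterate $u$ and apply (2) with $z=G(u)$. Since $|G(u)|\ge(1-3\eta\lambda)|u|$, we obtain (4).

*Opposite tilts.* Clients with the same tilt share a trajectory. Write $u_k^+$ and $u_k^-$ for the trajectories with positive and negative tilt, and let $a_k:=(u_k^+-u_k^-)/3$. Then $a_0=0$, and if $a_k\ge0$,
$$a_{k+1}=\tfrac13\big(G(u_k^+)-G(u_k^-)\big)+\eta s\ \ge\ (1-3\eta\lambda)a_k+\eta s\ \ge\ q\,a_k+\eta s\ \ge\ 0.$$
Each of the two groups contains at least a third of the clients, so $\frac1M\sum_m|u_m^{(r,k)}|\ge\frac13(|u_k^+|+|u_k^-|)\ge a_k$. This gives (4).

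We now show $a_k\ge\gamma k$ by induction. The case $k=0$ is part of (4). Suppose it holds for some $k<K$. Since $1-q\le\frac1K+3\eta\lambda$, we have $(1-q)k\le1+3\eta\lambda K$. Therefore
$$a_{k+1}\ \ge\ q\gamma k+\eta s\ \ge\ \gamma k-\gamma(1+3\eta\lambda K)+\eta s\ =\ \gamma(k+1),$$
by the definition of $\gamma$. ∎

### A.2 Proof of Lemma 3: Lower Bound on the Bias

Fix a round $r$. Put $b_k:=\frac1M\sum_m\mathbb Eu_m^{(r,k)}$ and $\rho:=1-2\eta\lambda\in(0,1]$. The client average of $\xi$ has mean zero, and $\phi(u)\ge|u|-\delta$. Lemma 2 therefore gives
$$b_{k+1}=\rho\,b_k+\frac{\eta\lambda}M\sum_m\mathbb E\,\phi\big(u_m^{(r,k)}\big)\ \ge\ \rho\,b_k+\frac{1-\rho}2(\gamma k-\delta).$$
Unrolling over the round,
$$b_K\ \ge\ \rho^Kb_0+\frac12\sum_{k=0}^{K-1}(1-\rho)\rho^{K-1-k}\,(\gamma k-\delta).$$
The weights $(1-\rho)\rho^{K-1-k}$ sum to $1-\rho^K$ and are nondecreasing in $k$. Pairing $k$ with $K-1-k$ shows that replacing each $\gamma k$ by $\gamma\frac{K-1}2$ cannot increase the sum. Also $\frac{K-1}2\ge\frac K4$, because $K\ge2$. Since $b_0=\mathbb Eu^{(r,0)}$ and $b_K=\mathbb Eu^{(r+1,0)}$, we get
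$$\mathbb Eu^{(r+1,0)}\ \ge\ \rho^K\,\mathbb Eu^{(r,0)}+\frac{1-\rho^K}{2}\Big(\frac{\gamma K}4-\delta\Big).$$
Iterating $R$ times from $u^{(0,0)}=0$ proves the lemma. ∎

### A.3 Proof of Theorem 1: Lower Bound on the Error

**The instance.** Let $E_j$ be a largest of
$$E_1:=\frac{HD^2}{4KR},\qquad E_2:=\frac{\sigma D}{\sqrt{MKR}},\qquad E_3:=\mathcal B\Big(\frac\sigma{\sqrt K}\Big),\qquad E_4:=\mathcal B(\zeta),$$
and let $\varepsilon:=\min\{HD^2,E_j\}>0$. The minimum in Theorem 1 is at most $7\varepsilon$. We show that the expected error is at least $10^{-8}\varepsilon$, which proves the theorem with $c=10^{-9}$.

Set
$$\mu:=\frac\varepsilon{D^2}\le H,\qquad\lambda:=\frac{\min\{H,\mu R\}}6,\qquad\delta:=\frac1{108}\sqrt{\frac\varepsilon{6\lambda}},\qquad\eta_0:=\frac1{2\mu KR}.$$
For $\mathbf x=(u,v,w)$, define
$$f(\mathbf x;\xi):=g(u)+\frac\mu2v^2+\frac H2w^2-\xi(u+v),\qquad\mathbf x^{(0,0)}:=\Big(0,\frac D2,\frac D2\Big).$$
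Choose the data as follows, with $s:=\tau/3$.

- If $j\le3$, use sparse noise with $\tau:=\sigma/\sqrt K$. The instance is homogeneous, and its gradient variance is $2Ks^2\le\sigma^2$.
- If $j=4$, then $\zeta>0$ and so $M\ge2$. Use opposite tilts with $\tau:=\zeta$. The variance is zero, and $\|\nabla F_m-\nabla F\|\le\sqrt2\cdot\frac32s\le\zeta$.

By (3), the Hessian $\operatorname{diag}(g''(u),\mu,H)$ has eigenvalues in $(0,H]$. Thus Assumptions 1 and 2 hold. Moreover,
$$F(\mathbf x)=g(u)+\frac\mu2v^2+\frac H2w^2\ \ge\ \frac\lambda2u^2+\frac\mu2v^2+\frac H2w^2.$$
Hence $\mathbf x^\star=\mathbf 0$, $F(\mathbf x^\star)=0$ and $\|\mathbf x^{(0,0)}-\mathbf x^\star\|<D$. For each $\eta$, it suffices to find one coordinate that contributes enough error.

The update of each coordinate does not involve the other two. Let $\bar v_t$ and $\bar\xi_t$ be the client averages of $v$ and $\xi$ at step $t=rK+k$. Server averaging does not change $\bar v_t$, so $v^{(R,0)}=\bar v_{KR}$ and
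$$\bar v_{t+1}=(1-\eta\mu)\bar v_t+\eta\bar\xi_t,\qquad\bar v_0=D/2.\tag{5}$$
Here $\bar\xi_t$ has mean zero and is independent of $\bar v_t$.

**Large steps: $\eta\ge2/H$.** We have $|w^{(R,0)}|=|1-\eta H|^{KR}D/2\ge D/2$. The error is at least $HD^2/8\ge\varepsilon/8$.

**Small steps: $\eta\le\eta_0$.** By (5) and Bernoulli's inequality,
$$\mathbb Ev^{(R,0)}=(1-\eta\mu)^{KR}\frac D2\ \ge\ (1-\eta\mu KR)\frac D2\ \ge\ \frac D4.$$
By Jensen's inequality, the expected error is at least $\mu D^2/32=\varepsilon/32$.

**Intermediate steps: $\eta_0<\eta<2/H$.** If $j=1$, then $\eta_0=2/H$ and this range is empty.

*Suppose $j=2$.* The inequality $\mu D^2\le E_2$ gives $\sigma^2/M\ge\mu^2D^2KR=\mu D^2/(2\eta_0)$. Hence
$$\eta^2\,\mathbb E\bar\xi_t^{\,2}=\frac{\eta^2\sigma^2}{9M}\ \ge\ 2\eta\mu\cdot\frac{D^2}{36}.$$
By (5), $\mathbb E\bar v_{t+1}^2\ge(1-\eta\mu)^2\,\mathbb E\bar v_t^2+2\eta\mu\cdot D^2/36$. Since $(1-\eta\mu)^2+2\eta\mu\ge1$, induction gives $\mathbb E\bar v_t^2\ge D^2/36$ for all $t$. The expected error is at least $\varepsilon/72$.

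*Suppose $j\in\{3,4\}$.* Then $\varepsilon=\mu D^2\le\mathcal B(\tau)$. Squaring the bound given by the first entry of $\mathcal B$, and cubing the one given by the second, yields
$$\varepsilon\le\mu R\Big(\frac\tau{\mu R}\Big)^2\qquad\text{and}\qquad\varepsilon\le H\Big(\frac\tau{\mu R}\Big)^2.$$
Together these say that $\tau/(\mu R)\ge\sqrt{\varepsilon/(6\lambda)}=108\,\delta$.

Lemma 3 applies, because $\eta<2/H$ and $\lambda\le H/6$ give $3\eta\lambda\le1$. We bound its two factors. First, $\gamma$ is nondecreasing in $\eta$, and $3\eta_0\lambda K\le\frac14$ because $\lambda\le\mu R/6$. So
$$\frac{\gamma K}4\ \ge\ \frac{\eta_0Ks}{9}\ =\ \frac{\tau}{54\,\mu R}\ \ge\ 2\delta.$$
Second, $\lambda\ge\mu/6$ gives
$$(1-2\eta\lambda)^{KR}\ \le\ e^{-2\eta_0\lambda KR}\ =\ e^{-\lambda/\mu}\ \le\ e^{-1/6}\ \le\ \frac67.$$
Lemma 3 now yields $\mathbb Eu^{(R,0)}\ge\delta/14$. By Jensen's inequality, the expected error is at least
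$$\frac\lambda2\Big(\frac\delta{14}\Big)^2=\frac{\varepsilon}{12\,(14\cdot108)^2}\ \ge\ 10^{-8}\varepsilon.$$

The three ranges cover every $\eta\ge0$, and the instance does not depend on $\eta$. This proves Theorem 1. ∎
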